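# Necessary and sufficient optimality conditions for control in the coefficients with $L^p$ constraints on the gradient of the state

Claude

*Autonomous unpublished manuscript*

**Abstract:** We characterize quadratic growth for semilinear Neumann problems in dimension $N\ge2$ in which a bounded control acts on the principal part, and the cost and finitely many integral constraints depend on the gradient of the state. The cost and the inequality constraints may grow like any power $|\nabla y|^p$, so they need not be finite near the reference control. Equality constraints grow at most quadratically. At a regular stationary control that is continuous and has $C^1$ state and adjoint states, the best growth constant is determined by the second variation and by a Weierstrass condition over inclusions. The maximum principle based on layers cannot replace the latter. The main tool is a truncation of the gradient carried out by changing the control. For scalar coefficients in smooth domains, the same idea shows that the optimal values under $L^p$ gradient bounds converge to the value under the pointwise bound, for all but countably many bounds.

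**Keywords:** optimal control, control in the coefficients, state gradient constraints, second order conditions, strong local solutions.

## 1 Introduction

This paper concerns elliptic control problems in which the control acts on the principal part and the gradient of the state is subject to integral constraints. Casas, Fernández and Mateos [4] obtained second order conditions for such constraints when the control acts on the right hand side. They could allow any polynomial growth because their coefficients are fixed and continuous, and they noted that bounded coefficients call for more restrictive growth.

Optimal design needs both large exponents and rough coefficients. A bound on $\int_\Omega|\nabla y|^p$ with large $p$ limits field concentrations, while the competing coefficients are only measurable. The gradient is then integrable, in general, only up to an exponent that tends to 2 as the contrast grows; see Meyers [14] and [1]. The constraint functional may therefore be infinite, and the usual Taylor expansions are unavailable.

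We show that conditions without a gap hold for every $p$. Let $\bar u$ be a regular stationary control which is continuous and has $C^1$ state and adjoint states. Under (H1) and (H2) below, Theorem 7 gives
$$\liminf_{u\ \text{feasible},\ u\ne\bar u,\ \|y_u-\bar y\|_{L^2}\to0}\ \frac{J(u)-J(\bar u)}{\|u-\bar u\|_{L^2}^2}=\min\{\kappa_Q,\kappa_W\}.$$
Here $\kappa_Q$ is the coercivity constant of half the second variation on the critical cone, and $\kappa_W$ is the least normalized cost of an inclusion in a homogeneous space or half-space. The competitors include microstructures that are far from $\bar u$ in every Lebesgue norm.

For fixed principal parts, the gap between necessary and sufficient conditions was studied by Casas and Mateos [5], and strong solutions by Bayen, Bonnans and Silva [2]. For controlled principal parts and costs independent of the gradient, necessary conditions based on layers and inclusions can be found in Lou and Yong [13] and Wachsmuth [17], who also describes earlier work of Raitums. Relaxation with quadratic growth in the gradient is treated in [3].

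Our sufficiency proof separates weak from strong variations, as Grabovsky and Mengesha [9] do in the calculus of variations (see [10] for linear differential constraints). It also uses the blow-up method of [8]. In those settings gradients can be truncated freely, whereas here the truncated function must remain the exact state of an admissible control. We achieve this by making the control depend on the gradient of its own state. The resulting equation is linear for large gradients, a property whose regularizing effect is known from Chipot and Evans [6].

Section 2 constructs the truncation, and Section 3 expands the functionals. Section 4 studies $\kappa_W$, and Section 5 proves the optimality conditions. Section 6 gives an example, and Section 7 treats the limit $p\to\infty$.

We now state the problem. Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded domain with $C^1$ boundary $\Gamma$ and outward normal $\nu$. Given numbers $u_a<u_b$, let $U_{ad}$ be the set of measurable functions $u:\Omega\to[u_a,u_b]$. The state $y_u$ solves
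$$-\operatorname{div}(A(x,u)\nabla y)=f(x,y,u)\ \text{ in }\Omega,\qquad A(x,u)\nabla y\cdot\nu=0\ \text{ on }\Gamma.\tag{1}$$
With $G_j(u)=\int_\Omega g_j(x,y_u,\nabla y_u,u)\,dx$ and $J=G_0$, we consider
$$\textbf{(P)}\quad\begin{cases}\text{Minimize }J(u),\quad u\in U_{ad},\\ G_j(u)=0,\quad 1\le j\le n_e,\\ G_j(u)\le0,\quad n_e<j\le n.\end{cases}$$
The following hypotheses hold throughout.

**(H1)** The matrix $A$, which need not be symmetric, and the functions $f$ and $g_j$ are continuous for $x\in\bar\Omega$, together with their derivatives up to order two in the variables other than $x$. For some $\mu>0$ and all $u\in[u_a,u_b]$, we have $A(x,u)\xi\cdot\xi\ge\mu|\xi|^2$ and $f_y\le-\mu$.

**(H2)** There are exponents $p_j\in[2,\infty)$, with $p_j=2$ for $1\le j\le n_e$, such that
$$c|\eta|^{p_j}-C(1+|\eta|^2)\le g_j(x,y,\eta,u)\le C(1+|\eta|^{p_j}),$$
where $c,C>0$ are uniform for $x\in\bar\Omega$ and bounded $(y,u)$.

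**Remark 1** *For $p_j=2$, (H2) only says that $|g_j|\le C(1+|\eta|^2)$. No convexity is assumed, and the exponents are unrelated to the ellipticity ratio of $A$.*

## 2 The state equation

We write $\|\cdot\|$ for $L^2$ norms, $\|\cdot\|_q$ for $L^q$ norms, and $\|\cdot\|_*$ for the norm of $(H^1(\Omega))'$.

The next estimate is [4, Proposition 1] when $a_0=1$. The general case follows by bootstrapping for $q>2$ and by duality for $q<2$.

**Proposition 1** *Let $B$ be a continuous elliptic matrix on $\bar\Omega$, let $\mu\le a_0(x)\le c_1$, and let $1<q<\infty$. Suppose that $\Psi,\Psi_0\in L^2\cap L^q$ and that $z\in H^1(\Omega)$ satisfies*
$$\int_\Omega(B\nabla z\cdot\nabla\psi+a_0z\psi)=\int_\Omega(\Psi\cdot\nabla\psi+\Psi_0\psi)\qquad\forall\psi\in H^1(\Omega).$$
*Then $\|z\|_{W^{1,q}}\le C(\|\Psi\|_q+\|\Psi_0\|_q)$, where $C$ depends on $a_0$ only through its bounds.*

Put $Y=\mu^{-1}\max|f(x,0,u)|$, the maximum being over $\bar\Omega\times[u_a,u_b]$. By changing $f$ for $|y|>Y+1$, we obtain a function $\hat f$ that is Lipschitz in $(y,u)$ and still satisfies $\hat f_y\le-\mu$. With $\hat f$ in place of $f$, (1) has a unique solution by monotonicity. Testing with $(\pm y-Y)_+$ gives $|y_u|\le Y$, so this is the unique bounded solution of (1).

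Fix a continuous $\bar u\in U_{ad}$ whose state $\bar y$ belongs to $C^1(\bar\Omega)$. A bar denotes evaluation along $(\bar y,\nabla\bar y,\bar u)$. An increment $h$ is *admissible* if $h(x)\in U(x):=[u_a-\bar u(x),u_b-\bar u(x)]$ a.e. Set
$$S(x,h,\xi)=A(x,\bar u+h)(\nabla\bar y+\xi)-\bar A\nabla\bar y,\qquad F(x,h,\zeta)=\hat f(x,\bar y+\zeta,\bar u+h)-\bar f,$$
$$\langle\mathcal E(h,\zeta),\psi\rangle=\int_\Omega\big(S(x,h,\nabla\zeta)\cdot\nabla\psi-F(x,h,\zeta)\psi\big).$$
The difference $\zeta_h=y_{\bar u+h}-\bar y$ is characterized by $\mathcal E(h,\zeta_h)=0$. Testing with $\zeta_h$ gives
$$\|Z(h)\|\le C\|h\|,\qquad\text{where } Z(h):=(\zeta_h,\nabla\zeta_h,h).\tag{2}$$
With $b=\bar A_u\nabla\bar y$, the linearized state $z_h$ is defined for $h\in L^2(\Omega)$ by
$$\int_\Omega(\bar A\nabla z_h+bh)\cdot\nabla\psi=\int_\Omega(\bar f_yz_h+\bar f_uh)\psi\qquad\forall\psi\in H^1(\Omega).\tag{3}$$

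We now switch off the increment where the gradient is large. For $m\ge1$ and $K>1$, let
$$\theta_m(\xi)=\begin{cases}1,&|\xi|\le m,\\ 1-\log(|\xi|/m)/\log K,&m\le|\xi|\le Km,\\0,&|\xi|\ge Km.\end{cases}$$
Then $(1+|\xi|)|\nabla\theta_m(\xi)|\le2/\log K$, while $|S_h|\le C(1+|\xi|)$ and $|F_h|\le C$. Hence the Jacobian of
$$(\zeta,\xi)\mapsto\big(-F(x,h\theta_m(\xi),\zeta),\ S(x,h\theta_m(\xi),\xi)\big)\tag{4}$$
differs from $\operatorname{diag}(-\hat f_y,A)$ by at most $C/\log K$. We fix $K$ so large that (4) is Lipschitz and strongly monotone with constant $\mu/2$, uniformly in $x$, $h\in U(x)$ and $m$.

**Theorem 1** *For each admissible $h$ there is a unique $\tilde\zeta\in H^1(\Omega)$ with $\mathcal E(h\theta_m(\nabla\tilde\zeta),\tilde\zeta)=0$. The increment $T_mh:=h\theta_m(\nabla\tilde\zeta)$ is admissible, and $\tilde\zeta=\zeta_{T_mh}$. Writing $Z_m(h)=Z(T_mh)$, we have*
$$\|\tilde\zeta-w\|_{H^1}\le\tfrac2\mu\|\mathcal E(h\theta_m(\nabla w),w)\|_*\qquad\forall w\in H^1(\Omega),\tag{5}$$
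$$\|Z_m(h)-Z_m(h')\|\le C_m\|h-h'\|,\qquad\|T_mh-h\|_1\le C\|h\|^2,\tag{6}$$
$$\|Z_m(h)\|_q^q\le C_{m,q}\|h\|^2\qquad\forall q\in[2,\infty).\tag{7}$$

*Proof.* Existence, uniqueness and (5) follow from strong monotonicity. Admissibility follows from $0\le\theta_m\le1$.

Since $(1+|\xi|)\theta_m(\xi)\le2Km$, the map (4) is Lipschitz in $h$ with constant $Cm$. Together with (5), this gives the first inequality in (6). The second follows from (2) and $1-\theta_m(\xi)\le|\xi|$.

Finally, $\tilde\zeta$ solves the equation of Proposition 1 with $B=\bar A$, with a difference quotient of $-\hat f$ as $a_0$, and with
$$\Psi=-\big(A(x,\bar u+T_mh)-\bar A\big)(\nabla\bar y+\nabla\tilde\zeta),\qquad\Psi_0=F(x,T_mh,0).$$
Both are bounded by $Cm|h|$. As $h$ is bounded, (7) follows. □

## 3 The functionals of the control problem

The adjoint states $\varphi_j$, $0\le j\le n$, are defined by
$$\int_\Omega(\bar A\nabla\psi\cdot\nabla\varphi_j-\bar f_y\varphi_j\psi)=\int_\Omega(\partial_y\bar g_j\,\psi+\partial_\eta\bar g_j\cdot\nabla\psi)\qquad\forall\psi\in H^1(\Omega).\tag{8}$$
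Until the end of Section 5 we assume:

**(H3)** The control $\bar u$ is feasible and continuous on $\bar\Omega$, and $\bar y,\varphi_0,\dots,\varphi_n\in C^1(\bar\Omega)$.

By Schauder theory, the last requirement holds if $\Gamma$ is $C^{1,\alpha}$ and $\bar u$, $A$ and $\partial_\eta g_j$ are Hölder continuous. Nothing is assumed about the competing controls.

Define
$$H_j(x,y,\eta,u)=g_j(x,y,\eta,u)+\varphi_j(x)f(x,y,u)-A(x,u)\eta\cdot\nabla\varphi_j(x),\qquad d_j=\partial_u\bar H_j\in C(\bar\Omega).$$
Let $D$ denote differentiation in $(y,\eta,u)$. For $Z=(\zeta,\xi,h)$, always with $|\zeta|\le2Y+1$ and $|h|\le u_b-u_a$, put
$$R_j(x,Z)=H_j(x,\bar y+\zeta,\nabla\bar y+\xi,\bar u+h)-\bar H_j-D\bar H_j\,Z.$$
Taylor's formula for $|\xi|\le1$ and (H2) for $|\xi|\ge1$ give
$$c|\xi|^{p_j}-C|Z|^2\le R_j(x,Z)\le C(|Z|^2+|\xi|^{p_j}).\tag{9}$$

**Theorem 2** *For every admissible $h$,*
$$G_j(\bar u+h)-G_j(\bar u)=\int_\Omega\big(d_jh+R_j(x,Z(h))\big)\in(-\infty,+\infty].\tag{10}$$
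*For fixed $m$, the map $h\mapsto G_j(\bar u+T_mh)$ is finite and continuous in the $L^2$ norm, and*
$$G_j(\bar u+T_mh)=G_j(\bar u)+\int_\Omega d_jh+O(\|h\|^2).\tag{11}$$

*Proof.* By (1), $G_j(u)=\int_\Omega H_j(x,y_u,\nabla y_u,u)$. The terms linear in $\zeta_h$ cancel by (8), which proves (10). The other assertions follow from (6), (7), (9) and Vitali's theorem. □

Let $I_0=\{j\ge1:G_j(\bar u)=0\}$. We use the regularity assumption of [4].

**(H4)** There are $\varepsilon_0>0$ and $\hat h_j\in L^\infty(\Omega)$, $j\in I_0$, vanishing outside $\{u_a+\varepsilon_0\le\bar u\le u_b-\varepsilon_0\}$, such that $\int_\Omega d_i\hat h_j=\delta_{ij}$ for $i,j\in I_0$.

We call $\bar u$ *stationary* if there are numbers $\lambda_j$, with $\lambda_0=1$, such that $d=\sum_{j=0}^n\lambda_jd_j$ satisfies
$$d(x)h\ge0\quad\forall x\in\bar\Omega,\ h\in U(x),\qquad\text{and}\qquad\lambda_j\ge0,\quad\lambda_jG_j(\bar u)=0\quad\forall j>n_e.\tag{12}$$
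Except in Section 5.1, we suppose that $\bar u$ is stationary in what follows. Put $H=\sum\lambda_jH_j$, $R=\sum\lambda_jR_j$ and $\bar\varphi=\sum\lambda_j\varphi_j$. By (H2) and (12), $R$ satisfies (9) with $p=\max\{p_j:\lambda_j\ne0\}$. If $\bar u+h$ is feasible, then
$$J(\bar u+h)-J(\bar u)\ge\int_\Omega\big(dh+R(x,Z(h))\big),\tag{13}$$
with equality if $\lambda_jG_j(\bar u+h)=0$ for all $j\ge1$.

The critical cone $C_{\bar u}$ consists of the $h\in L^2(\Omega)$ satisfying
$$\begin{cases}h\ge0\text{ where }\bar u=u_a,\quad h\le0\text{ where }\bar u=u_b,\quad dh=0\text{ a.e.},\\ \int_\Omega d_jh\le0\text{ for }j\in I_0,\text{ with equality if }j\le n_e\text{ or }\lambda_j>0.\end{cases}$$
With the convention $\inf\emptyset=+\infty$, set
$$Q(h)=\tfrac12\int_\Omega D^2\bar H\,(z_h,\nabla z_h,h)^2,\qquad\kappa_Q=\inf\{Q(h):h\in C_{\bar u},\ \|h\|=1\}.$$

We shall need minorants of $R$ with quadratic growth. Choose $C_0$ with $R\ge-C_0|\xi|^2$ for $|\xi|\ge1$, and a function $\chi_0\in C_c^\infty(\mathbb R^N;[0,1])$ equal to 1 on the unit ball. For $M\ge1$ let
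$$R^M=\chi_0(\xi/M)R-C_0\big(1-\chi_0(\xi/M)\big)|\xi|^2.$$
Then $R^M=R$ for $|\xi|\le M$ and, with $C$ independent of $M$,
$$-C|Z|^2\le R^M\le R\le R^M+CM^{-1}|\xi|^{p+1}.\tag{14}$$
The second derivatives of $R^M$ in $Z$ are bounded and uniformly continuous in $(x,Z)$. Hence, for a bounded modulus of continuity $\omega_M$,
$$|R^M(x,Z)-R^M(x',Z')|\le\omega_M(|x-x'|)|Z|^2+C_M(|Z|+|Z'|)|Z-Z'|,\tag{15}$$
$$|R^M(x,Z+Z')-R^M(x,Z)-R^M(x,Z')|\le C_M|Z||Z'|,\tag{16}$$
$$|R^M(x,Z)-\tfrac12D^2\bar H\,Z^2|\le\omega_M(|Z|)|Z|^2.\tag{17}$$

## 4 The Weierstrass condition over inclusions

Let $\Sigma_x=\mathbb R^N$ for $x\in\Omega$, and $\Sigma_x=\{X:X\cdot\nu(x)<0\}$ for $x\in\Gamma$. Near each $x_0\in\bar\Omega$ there is a volume preserving $C^1$ chart $\Phi$ mapping $\Omega$ locally onto $\Sigma_{x_0}$, with $\Phi(x_0)=0$ and $\Phi'(x_0)=\mathrm{Id}$. In the interior it is a translation. At the boundary it is the shear that flattens the graph.

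Let $\mathcal G_x$ be the closure of $\{\nabla\psi:\psi\in C_c^\infty(\mathbb R^N)\}$ in $L^2(\Sigma_x)^N$, and let $P_x$ be the orthogonal projection onto it. In the whole space we write $P$.

An *inclusion at $x$* is a measurable function $v:\Sigma_x\to U(x)$ with bounded support. Its *field* is the unique $\xi_v\in\mathcal G_x$ with
$$P_xS(x,v,\xi_v)=0,$$
where $x$ is frozen. By Meyers' theorem [14], after reflection if $x\in\Gamma$, there are $\gamma,C>0$ independent of $x$ and $v$ such that
$$\int_{\Sigma_x}(|\xi_v|^2+|\xi_v|^{2+\gamma})\le C\|v\|^2.\tag{18}$$

We call $v$ *tame* if $\xi_v$ is bounded on $\{v\ne0\}$. In that case, uniformly in $x$,
$$\|\xi_v\|_q\le C_q\big\|\,|v|(1+|\xi_v|)\big\|_q,\qquad 2\le q<\infty.\tag{19}$$
Indeed, $P_x(\bar A(x)\xi_v+\Psi)=0$ with $|\Psi|\le C|v|(1+|\xi_v|)$. Apply Proposition 1 to the datum $-\Psi(\Phi(\cdot)/r)$, rescale, and pass to the weak limit as $r\to0$.

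Put $E(x,h,\xi)=d(x)h+R(x,0,\xi,h)$, and define $E^M$ in the same way from $R^M$. The Weierstrass constant is
$$\kappa_W=\inf\Big\{\|v\|^{-2}\int_{\Sigma_x}E(x,v,\xi_v)\,dX:\ x\in\bar\Omega,\ v\ne0\text{ a tame inclusion at }x\Big\}.$$
It is finite by (9), (18) and (19), since smooth inclusions are tame.

The next theorem removes the restriction on the growth. It says that an inequality for tame inclusions extends to all inclusions, even after the superquadratic part of the integrand has been discarded.

**Theorem 3** *For every $\beta<\kappa_W$ there is $M$ such that*
$$\int_{\Sigma_x}E^M(x,v,\xi_v)\ge\beta\|v\|^2\tag{20}$$
*for all $x\in\bar\Omega$ and all inclusions $v$ at $x$.*

*Proof.* Fix $\varepsilon\in(0,1)$ and an integer $l\ge1/\varepsilon$. For $L\ge1$, choose $C_L\ge1$ such that
$$|R(x,Z)-R(x,Z')|\le C_L(|Z|+|Z'|)|Z-Z'|\qquad\text{if }|\xi|,|\xi'|\le2L.$$
Starting from $L_0=1$, choose successively $m_i\ge2L_i$ and $L_{i+1}\ge2Km_i$ so that
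$$C_{L_i}m_i^{-\gamma/2}\le\varepsilon,\qquad L_i^{p+1}\le\varepsilon m_i,\qquad m_i^{p-2}L_{i+1}^{-\gamma}\le\varepsilon.\tag{21}$$
Set $M=L_l$, and suppose that (20) fails for some $x$ and $v$. By dilation we may assume $\|v\|=1$. Write $\xi=\xi_v$. The constants $C$ below do not depend on $\varepsilon$, $x$ or $v$.

*Step 1: choice of a level.* From $d(x)v\ge0$, (9), (14) and (18) we get $\int_{|\xi|\le M}|\xi|^p\le C$. So for some $i<l$,
$$\int_{L_i<|\xi|\le L_{i+1}}|\xi|^p\le C\varepsilon.\tag{22}$$
Put $L=L_i$, $m=m_i$ and $\delta=\int_{|\xi|>m}|\xi|^2$. Using (22) below the level $L_{i+1}$, and (18) and (21) above it, we obtain
$$m^{p-2}\delta+\int_{|\xi|>2L}\big(|\xi|^2+(2L)^p\big)\le C\varepsilon.\tag{23}$$
Also $C_L\delta^{1/2}\le C\varepsilon$, by (18) and (21).

*Step 2: truncation.* By the monotonicity of (4), there is $\tilde\xi\in\mathcal G_x$ with $P_xS(x,v\theta_m(\tilde\xi),\tilde\xi)=0$. Then $\tilde v=v\theta_m(\tilde\xi)$ is a tame inclusion with field $\tilde\xi$, and
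$$\tfrac\mu2\|\tilde\xi-\xi\|\le\|S(x,v\theta_m(\xi),\xi)-S(x,v,\xi)\|\le C\delta^{1/2}.$$
Since $\theta_m$ is Lipschitz and equals 1 for $|\xi|\le m$, also $\|\tilde v-v\|\le C\delta^{1/2}$.

*Step 3: the tail of $\tilde\xi$.* Consider a point where $2L<|\tilde\xi|\le Km$. If $|\tilde\xi-\xi|\le|\tilde\xi|/2$, then $L<|\xi|\le L_{i+1}$ and $|\tilde\xi|\le2|\xi|$. Otherwise $|\tilde\xi|^p\le4(Km)^{p-2}|\tilde\xi-\xi|^2$. Thus (22) and (23) give
$$\int_{2L<|\tilde\xi|\le Km}|\tilde\xi|^p\le C\varepsilon.$$
As $\tilde v=0$ where $|\tilde\xi|\ge Km$, estimate (19) with $q=p+1$ now yields
$$\int_{|\tilde\xi|>Km}|\tilde\xi|^p\le\frac1m\int|\tilde\xi|^{p+1}\le\frac Cm\big(L^{p+1}+m\varepsilon\big)\le C\varepsilon.$$

*Step 4: comparison.* On $B=\{|\xi|\le2L,\ |\tilde\xi|\le2L\}$ we have $R^M=R$, and
$$\int_B|R(x,0,\tilde\xi,\tilde v)-R(x,0,\xi,v)|\le CC_L\delta^{1/2}\le C\varepsilon.$$
By (23) and Step 3, the integral of $1+|\xi|^2+|\tilde\xi|^p$ over $\Sigma_x\setminus B$ is at most $C\varepsilon$. Using (9), (14) and $d(x)\tilde v\le d(x)v$, we conclude that
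$$\kappa_W\|\tilde v\|^2\le\int E(x,\tilde v,\tilde\xi)\le\int E^M(x,v,\xi)+C\varepsilon<\beta+C\varepsilon.$$
Since $\|\tilde v-v\|\le C\varepsilon$, this is impossible for small $\varepsilon$. □

**Lemma 1** *Let $\beta$ and $M$ be as in Theorem 3. For every inclusion $v$ at $x$ and every $\xi\in L^2(\Sigma_x)^N$,*
$$\int_{\Sigma_x}\big(E^M(x,v,\xi)-\beta v^2\big)\ge-C_M(\|v\|+\|\xi\|)\big(\|\xi-P_x\xi\|+\|P_xS(x,v,\xi)\|\big).$$

*Proof.* Ellipticity gives $\mu\|P_x\xi-\xi_v\|\le\|P_xS(x,v,P_x\xi)\|$. Hence $\|\xi-\xi_v\|$ is bounded by a multiple of the last factor. Now use (15), (18) and (20). □

For a unit vector $e$, let $D_\tau=\{|X\cdot e|<\tau,\ |X-(X\cdot e)e|<1\}$. For every $s\in\mathbb R^N$,
$$\|P(s1_{D_\tau})-(s\cdot e)e\,1_{D_\tau}\|^2=o(|D_\tau|)\qquad\text{as }\tau\to0.\tag{24}$$
To see this, use Plancherel's theorem, rescale the frequency in the direction $e$ by $\tau$, and apply dominated convergence.

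**Theorem 4** *The constant $\kappa_W$ admits the following pointwise bounds.*

*(a) If $x\in\bar\Omega$, $h\in U(x)$ and $\xi\cdot S(x,h,\xi)=0$, then $E(x,h,\xi)\ge\kappa_Wh^2$.*

*(b) Suppose that for each $x\in\bar\Omega$ there is $\vartheta\in\mathbb R$ such that $E(x,h,\xi)+\vartheta\,\xi\cdot S(x,h,\xi)\ge\beta h^2$ for all $h\in U(x)$ and $\xi\in\mathbb R^N$. Then $\kappa_W\ge\beta$.*

*Proof.* For (a), choose $e$ such that $\xi$ is a multiple of $e$ and $S(x,h,\xi)\perp e$. When $\xi=0$, this uses $N\ge2$. Apply Lemma 1 to $h1_D$ and $\xi1_D$, where $D\subset\Sigma_x$ is a translate of $D_\tau$.

By (24), the last factor in Lemma 1 is $o(|D|^{1/2})$. This also holds in a half-space, because restriction and even reflection bound that factor by $\sqrt2$ times its whole-space counterpart. Hence $E\ge E^M\ge\beta h^2$ for every $\beta<\kappa_W$.

Part (b) is the translation method of homogenization theory. It follows from $\int\xi_v\cdot S(x,v,\xi_v)=0$. □

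**Remark 2**

1. *For $\kappa_W\ge0$, part (a) is the maximum principle based on layers. For integrands independent of the gradient it has the form given in [13, Theorem 2.1].*
2. *If $A$ does not depend on $u$, then $\xi_v=0$, and $\kappa_W=\inf E(x,h,0)/h^2$ is the growth constant in Pontryagin's principle.*
3. *Let $A=u\,\mathrm{Id}$, $f=f(x,y)$ and $g_0=\ell(x,y)+\frac\alpha2u^2$, with constraints $\int_\Omega|\nabla y|^{p_j}\le c_j$. By convexity, $E\ge\frac\alpha2h^2-h\nabla\bar\varphi\cdot\xi$. Optimizing over $\vartheta>0$ in (b) gives, for all exponents $p_j\ge2$,*
$$2\kappa_W\ge\alpha-u_a^{-1}\max_{\bar\Omega}\big(|\nabla\bar y||\nabla\bar\varphi|-\nabla\bar y\cdot\nabla\bar\varphi\big).$$

The map $h\mapsto\nabla z_h$ is in general not compact. The next lemma replaces compactness.

**Lemma 2** *For every $\beta<\kappa_W$ there is $\Lambda\ge0$ such that $h\mapsto Q(h)+\int_\Omega(\Lambda|d|-\beta)h^2$ is sequentially weakly lower semicontinuous on $L^2(\Omega)$.*

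*Proof.* Consider the quadratic forms
$$q_x(h,\xi)=\tfrac12D^2\bar H(x)(0,\xi,h)^2,\qquad r_x(h,\xi)=\xi\cdot(\bar A(x)\xi+b(x)h).$$
We claim that for each $x$ there are $\vartheta$ and $\Lambda$ for which $q_x+(\Lambda|d(x)|-\beta)h^2+\vartheta r_x$ is positive definite. If $d(x)\ne0$, take first $\vartheta$ and then $\Lambda$ large.

If $d(x)=0$, apply Theorem 4(a) with
$$\xi=-\frac{(A(x,\bar u+h)-\bar A)\nabla\bar y\cdot e}{A(x,\bar u+h)e\cdot e}\,e,$$
divide by $h^2$ and let $h\to0$. This gives $q_x(1,\xi_e)\ge\kappa_W$, where $\xi_e=-(b\cdot e)e/(\bar Ae\cdot e)$. Every zero of $r_x$ is a multiple of some $(1,\xi_e)$. Thus $q_x-\beta h^2$ is positive at the nontrivial zeros of $r_x$, and Finsler's lemma [7] provides $\vartheta$.

By continuity and a partition of unity, we can take $\Lambda$ constant and $\vartheta\in C^1(\bar\Omega)$. The integral of the resulting positive form at $(h,\nabla z_h)$ is weakly lower semicontinuous. It differs from the functional in the statement by $\int_\Omega\vartheta\,r_x(h,\nabla z_h)$ and by terms containing a factor $z_h$. Testing (3) with $\vartheta z_h$ shows that the first difference also consists of terms with a factor $z_h$. All these terms are sequentially weakly continuous by Rellich's theorem. □

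## 5 Optimality conditions for problem (P)

We assume (H1)–(H4) and define
$$\alpha_s=\lim_{\varepsilon\to0}\ \inf\Big\{\frac{J(u)-J(\bar u)}{\|u-\bar u\|^2}:\ u\ne\bar u\text{ feasible},\ \|y_u-\bar y\|<\varepsilon\Big\}.$$
Let $\alpha_2$ be the same quantity with $\|u-\bar u\|<\varepsilon$ in place of $\|y_u-\bar y\|<\varepsilon$. By (2), $\alpha_s\le\alpha_2$.

### 5.1 First order necessary conditions

For admissible $h$ and $s\in\mathbb R^{I_0}$, put
$$h^s=h+1_{\{|h|\le\varepsilon_0/2\}}\sum_{j\in I_0}s_j\hat h_j.$$
This increment is admissible when $s$ is small.

**Lemma 3** *Fix $m$. If $h$ is admissible, $c\in\mathbb R^{I_0}$, and $\|h\|+|c|$ is small, there is $s$ with*
$$s_j=c_j-\int_\Omega d_jh+O(\|h\|^2+|c|^2)$$
*such that $G_j(\bar u+T_mh^s)=c_j$ for $j\in I_0$, and $G_j(\bar u+T_mh^s)<0$ for the other $j\ge1$.*

*Proof.* The set $\{|h|>\varepsilon_0/2\}$ has measure $O(\|h\|^2)$. By (11) and (H4),
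$$s_j+c_j-G_j(\bar u+T_mh^s)=c_j-\int_\Omega d_jh+O(\|h\|^2+|s|^2),\qquad j\in I_0.$$
The left hand side is continuous in $s$. It maps the ball with centre $(c_j-\int_\Omega d_jh)_j$ and radius $C(\|h\|^2+|c|^2)$ into itself. Brouwer's theorem gives $s$. The inactive constraints remain negative by (11). □

**Theorem 5** *If $\bar u$ is a local solution of* (P) *in the sense of $L^2(\Omega)$, then it is stationary.*

*Proof.* Put $\lambda_j=-\int_\Omega d_0\hat h_j$ for $j\in I_0$, and $\lambda_j=0$ for the other $j\ge1$. Let $h$ be admissible and $c_j\le0$, with $c_j=0$ for $j\le n_e$. Lemma 3, applied to $th$ and $tc$, gives feasible controls $u_t\to\bar u$. By (11),
$$0\le J(u_t)-J(\bar u)=t\int_\Omega dh-t\sum_{j\in I_0}\lambda_jc_j+O(t^2).$$
Since $d$ and $\bar u$ are continuous, (12) follows. □

### 5.2 Second order necessary conditions

**Theorem 6** *If $\bar u$ is stationary, then $\alpha_2\le\min\{\kappa_Q,\kappa_W\}$. In particular, if $\bar u$ is an $L^2$ local solution, then $\kappa_W\ge0$ and $Q\ge0$ on $C_{\bar u}$.*

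*Proof. Step 1: a bound for $\alpha_2$.* Fix $m$, and let $h_k$ be admissible increments such that
$$0<t_k:=\|h_k\|\to0,\qquad h_k/t_k\rightharpoonup h\in C_{\bar u},\qquad\|T_mh_k-h_k\|=o(t_k).$$
Apply Lemma 3 with $c_j=t_k\int_\Omega d_jh$. Then $s=o(t_k)$, the control $u_k=\bar u+T_mh_k^s$ is feasible, and equality holds in (13). By (6), $\|u_k-\bar u\|=t_k+o(t_k)$.

Since $d\hat h_j=0$, we have $d\,T_mh_k^s\le dh_k$. Hence (6), (7), (14) and (15) give, for every $M$,
$$\alpha_2\le\liminf_{k\to\infty}t_k^{-2}\int_\Omega\big(dh_k+R^M(x,Z_m(h_k))\big)+\frac{C_m}M.\tag{25}$$

*Step 2: critical directions.* Let $h\in C_{\bar u}$ with $\|h\|=1$, and let $h_t(x)$ be the projection of $th(x)$ onto $U(x)$. Then $dh_t=0$, and $h_t/t\to h$ in $L^2(\Omega)$ as $t\downarrow0$.

Take $w=tz_h$ in (5). By (3) and dominated convergence, the right hand side is $o(t)$. Therefore $Z_m(h_t)/t\to(z_h,\nabla z_h,h)$ in $L^2$. By (17), the limit in (25) equals $Q(h)$. Letting $M\to\infty$ gives $\alpha_2\le Q(h)$.

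*Step 3: inclusions.* Let $v$ be a tame inclusion at $x_0$ with $\|v\|=1$, and choose $m$ with $v\theta_m(\xi_v)=v$. For a function $\phi$ with bounded support in $\Sigma_{x_0}$, write $\phi^r=\phi(\Phi(\cdot)/r)$, extended by zero. Let $h_r(x)$ be the projection of $v^r(x)$ onto $U(x)$.

Given $\varepsilon>0$, choose $\psi\in C_c^\infty(\mathbb R^N)$ with $\|\nabla\psi-\xi_v\|\le\varepsilon$, and put
$$w_r=r\psi^r,\qquad\sigma=S(x_0,v\theta_m(\nabla\psi),\nabla\psi).$$
Since (4) is Lipschitz, $\|P_{x_0}\sigma\|\le C\varepsilon$. The functions
$$w_r,\qquad h_r-v^r,\qquad\nabla w_r-(\nabla\psi)^r,\qquad S(x,h_r\theta_m(\nabla w_r),\nabla w_r)-\sigma^r$$
tend to zero uniformly and vanish outside a ball of radius $O(r)$.

We estimate the right hand side of (5) for $h=h_r$ and $w=w_r$. Multiplying the test function by a fixed cut-off and changing variables shows that the term containing $S$ contributes at most $(C\varepsilon+o(1))r^{N/2}$. The term containing $F$ is bounded and supported in the same ball, so it contributes $o(r^{N/2})$ by Sobolev's inequality. Consequently
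$$\|Z_m(h_r)-(0,\nabla\psi,v)^r\|\le(C\varepsilon+o(1))r^{N/2}.$$

As $\varepsilon$ is arbitrary, Step 1 applies, with $\|h_r\|\sim r^{N/2}$ and weak limit $h=0$. By (15), the limit in (25) is $\int E^M(x_0,v,\xi_v)\le\int E(x_0,v,\xi_v)$. Letting $M\to\infty$ and taking the infimum gives $\alpha_2\le\kappa_W$. □

### 5.3 Second order sufficient conditions

We first transfer Theorem 3 to $\Omega$. The weak limit of the fluxes need not vanish, so cutting off a perturbation destroys the state equation. The error becomes small if we cut along thin cylinders whose flat faces are parallel to that limit.

**Lemma 4** *Let $\beta$ and $M$ be as in Theorem 3. Let $t_k>0$, let $h_k$ be admissible, let $w_k\in H^1(\Omega)$, and put $\sigma_k=S(x,h_k,\nabla w_k)$. Assume that:*

*(i) $\int_\Omega(h_k^2+dh_k)\le Ct_k^2$, and $w_k/t_k\rightharpoonup0$ in $H^1(\Omega)$;*

*(ii) the functionals $\psi\mapsto t_k^{-1}\int_\Omega\sigma_k\cdot\nabla\psi$ are relatively compact in $(H^1(\Omega))'$;*

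*(iii) $\lim_{a\to0}\limsup_kt_k^{-2}\int_{\{|h_k|\le a\}}h_k^2=0$.*

*Then $\liminf_kt_k^{-2}\int_\Omega\big(E^M(x,h_k,\nabla w_k)-\beta h_k^2\big)\ge0$.*

*Proof.* Pass to a subsequence realizing the lower limit, such that $\sigma_k/t_k\rightharpoonup\sigma$ in $L^2$ and, weakly-$*$ as measures on $\bar\Omega$,
$$\frac{h_k^2+dh_k+|\nabla w_k|^2}{t_k^2}\to\pi,\qquad\frac{h_k^21_{\{|h_k|\le a\}}}{t_k^2}\to\pi_a,\qquad\frac{E^M(x,h_k,\nabla w_k)-\beta h_k^2}{t_k^2}\to\Theta,$$
for $a=1,\frac12,\frac13,\dots$ Then $|\Theta|+|\sigma|^2dx\le C\pi$, and $\pi_a\le\pi$ decreases to zero by (iii). It suffices to prove $\Theta\ge0$.

*Step 1: a local estimate.* Fix $x_0\in\bar\Omega$ and $a$. Let $D\subset B_r(x_0)$ be open, with $r$ small and $\pi(\partial D)=0$. We identify functions on $D\cap\Omega$ with functions on $\Sigma_{x_0}$ through $\Phi$. We write $\varepsilon_r$ for quantities that tend to zero with $r$, for fixed $x_0$ and $a$.

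Let $v_k$ be the projection of $1_Dh_k$ onto $U(x_0)$, and let $\xi_k=1_D\nabla w_k$. On $D$ we have $|v_k-h_k|\le\min\{|h_k|,\varepsilon_r\}$. Hence
$$|v_k-h_k|+|S(x_0,v_k,\xi_k)-\sigma_k|\le C|h_k|1_{\{|h_k|\le a\}}+\varepsilon_r(|h_k|+|\nabla w_k|).\tag{26}$$
Also $d(x_0)v_k\le(1+\varepsilon_r)d(x)h_k$ on $D$. This is trivial if $d(x_0)=0$, and follows from the continuity of $d$ otherwise.

Let $\chi\in C_c^\infty(D;[0,1])$. Compare $\xi_k$ with $\nabla((\chi w_k)\circ\Phi^{-1})\in\mathcal G_{x_0}$, use $\|w_k\|=o(t_k)$, and then let $\chi\uparrow1_D$. This gives
$$\limsup_kt_k^{-1}\|\xi_k-P_{x_0}\xi_k\|\le\varepsilon_r\pi(D)^{1/2}.$$

Next let $\psi$ range over test functions with $\|\nabla\psi\|_{L^2(\Sigma_{x_0})}\le1$. After subtracting constants, the functions $\hat\psi=\psi\circ\Phi$ are bounded in $H^1$ near $x_0$. By (ii) and Rellich's theorem,
$$\int_\Omega\chi\Big(\frac{\sigma_k}{t_k}-\sigma\Big)\cdot\nabla\hat\psi=\int_\Omega\Big(\frac{\sigma_k}{t_k}-\sigma\Big)\cdot\big(\nabla(\chi\hat\psi)-\hat\psi\nabla\chi\big)\to0$$
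uniformly in $\psi$. Letting $\chi\uparrow1_D$, we obtain
$$\limsup_kt_k^{-1}\|P_{x_0}(1_D\sigma_k)\|\le\|P_{x_0}(1_D\sigma)\|+\varepsilon_r\pi(D)^{1/2}.$$

Now apply Lemma 1 to $(v_k,\xi_k)$ and use (15) and (26). We find
$$\Theta(D)\ge-\varepsilon_r\pi(D)-C\pi(D)^{1/2}\big(\pi_a(D)^{1/2}+\|P_{x_0}(1_D\sigma)\|\big).\tag{27}$$
In the next two steps we omit the countably many radii for which $\pi(\partial D)>0$.

*Step 2: the singular part.* At almost every $x_0$ with respect to the singular part of $\pi$, we have $\int_{B_r(x_0)\cap\Omega}|\sigma|^2=o(\pi(B_r(x_0)))$. Take $D=B_r(x_0)$ in (27). Besicovitch's differentiation theorem gives
$$\frac{d\Theta}{d\pi}(x_0)\ge-C\Big(\frac{d\pi_a}{d\pi}(x_0)\Big)^{1/2}.$$
Letting $a\to0$ shows that the singular part of $\Theta$, including its part on $\Gamma$, is nonnegative.

*Step 3: the absolutely continuous part.* Let $x_0\in\Omega$ be an $L^2$ Lebesgue point of $\sigma$ and a Lebesgue point of the densities of $\Theta$, $\pi$ and all $\pi_a$, at which the singular part of $\pi$ has density zero. Choose $e\perp\sigma(x_0)$ and take $D=x_0+rD_\tau$. As $r\to0$,
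$$|D|^{-1}\|P(1_D\sigma)\|^2\to|D_\tau|^{-1}\|P(\sigma(x_0)1_{D_\tau})\|^2.$$
By (24), this limit tends to zero with $\tau$. Divide (27) by $|D|$, and let $r$, $\tau$ and $a$ tend to zero in that order. The density of $\Theta$ is thus nonnegative almost everywhere. □

We can now state the main result.

**Theorem 7** *Assume (H1)–(H4). If $\bar u$ is stationary, then*
$$\alpha_s=\alpha_2=\min\{\kappa_Q,\kappa_W\}.$$
*Moreover, under (H1)–(H4) alone, the following are equivalent.*

*(a) There are $\alpha,\varepsilon>0$ such that $J(u)\ge J(\bar u)+\alpha\|u-\bar u\|^2$ for every feasible $u$ with $\|y_u-\bar y\|<\varepsilon$.*

*(b) There are $\alpha,\varepsilon>0$ such that this inequality holds for every feasible $u$ with $\|u-\bar u\|<\varepsilon$.*

*(c) The control $\bar u$ is stationary, $\kappa_W>0$, and $Q(h)>0$ for all $h\in C_{\bar u}\setminus\{0\}$.*

*Proof.* By Theorem 6, the formula follows if we rule out $\alpha_s<\beta'<\beta<\min\{\kappa_Q,\kappa_W\}$. In that case there are feasible controls $\bar u+h_k$ with $t_k=\|h_k\|>0$, such that $\zeta_k:=\zeta_{h_k}\to0$ in $L^2(\Omega)$ and $J(\bar u+h_k)-J(\bar u)\le\beta't_k^2$.

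Take $M$ from Theorem 3 and write $Z_k=Z(h_k)$. By (13), (14) and (2),
$$\int_\Omega\big(dh_k+R^M(x,Z_k)\big)\le\beta't_k^2,\qquad0\le\int_\Omega dh_k\le Ct_k^2.\tag{28}$$

Suppose first that $t_k$ is bounded away from zero along a subsequence. Then Lemma 4 applies with $w_k=\zeta_k$: condition (ii) follows from the state equation, and (iii) is immediate. By (15), its conclusion contradicts (28). We may therefore assume that $t_k\to0$ and $h_k/t_k\rightharpoonup h$ in $L^2(\Omega)$.

*Step 1: $h$ is critical.* The sign conditions pass to the weak limit, and (28) gives $dh=0$. By (9) and (10), $\int_\Omega d_jh\le0$ for $j\in I_0\cup\{0\}$. Equality holds for $1\le j\le n_e$, since then $p_j=2$. As $\sum_j\lambda_j\int_\Omega d_jh=0$, every term of this sum vanishes. Thus $h\in C_{\bar u}$.

*Step 2: splitting by amplitude.* Along a subsequence, the limit $\ell(a)=\lim_kt_k^{-2}\int_{\{|h_k|\le a\}}h_k^2$ exists for $a=1,\frac12,\frac13,\dots$ Choose $a_k\to0$ so slowly that $h_k'=h_k1_{\{|h_k|\le a_k\}}$ satisfies $t_k^{-2}\|h_k'\|^2\to\ell(0+)$. Then $h_k''=h_k-h_k'$ satisfies condition (iii) of Lemma 4. Put
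$$z_k=z_{h_k'},\qquad w_k=\zeta_k-z_k,\qquad Z_k'=(z_k,\nabla z_k,h_k'),\qquad Z_k''=Z_k-Z_k'.$$
Proposition 1 gives $\|z_k\|_\infty\to0$ and
$$\|Z_k'\|\le Ct_k,\qquad\|Z_k'\|_4^4\le Ca_k^2t_k^2.\tag{29}$$

The function $w_k$ solves the equation of Proposition 1 with $B=\bar A$, $a_0=-\bar f_y$ and
$$\Psi=\bar A\nabla\zeta_k+bh_k'-S(x,h_k,\nabla\zeta_k),\qquad\Psi_0=F(x,h_k,\zeta_k)-\bar f_y\zeta_k-\bar f_uh_k'.$$
On $\{|h_k|>a\}$, which has measure at most $t_k^2/a^2$, these data are bounded by $C|Z_k|$. Their $L^{4/3}$ norm on that set is thus at most $C_at_k^{3/2}$. On the complement they are bounded by $C(|h_k''|+a|Z_k|+\zeta_k^2)$. Here $\|\zeta_k^2\|=o(t_k)$, by (2), Sobolev's inequality and the boundedness of $\zeta_k$.

Applying Proposition 1 to the two parts, with $q=2$ and $q=4/3$, we can write $Z_k''=V_k+W_k$ with
$$\limsup_k\|V_k\|/t_k\le\varepsilon(a),\qquad\|W_k\|_{4/3}\le C_at_k^{3/2},$$
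where $\varepsilon(a)\to0$ as $a\to0$. Together with (29), this implies
$$Z_k''/t_k\rightharpoonup0\ \text{ in }L^2,\qquad\int_\Omega|Z_k'||Z_k''|=o(t_k^2).$$
In particular $\|w_k\|=o(t_k)$ and $h_k'/t_k\rightharpoonup h$. From (15)–(17) and (29) we obtain
$$\int_\Omega\big(dh_k+R^M(x,Z_k)\big)=\int_\Omega dh_k'+Q(h_k')+\int_\Omega E^M(x,h_k'',\nabla w_k)+o(t_k^2).\tag{30}$$

*Step 3: small amplitudes.* For large $k$ we have $dh_k'\ge\Lambda|d|(h_k')^2$. Lemma 2 and Step 1 give
$$\liminf_kt_k^{-2}\Big(\int_\Omega dh_k'+Q(h_k')-\beta\|h_k'\|^2\Big)\ge Q(h)-\beta\|h\|^2\ge0.$$

*Step 4: large amplitudes.* Since $h_k'h_k''=0$,
$$\big|S(x,h_k'',\nabla w_k)-S(x,h_k,\nabla\zeta_k)+\bar A\nabla z_k+bh_k'\big|\le C\big(a_k|Z_k|+|h_k''||\nabla z_k|\big).$$
The right hand side is $o(t_k)$ in $L^2$, by (29) and $\|h_k''\|_4^4\le Ct_k^2$. The equations for $\zeta_k$ and $z_k$ have zeroth order terms of size $O(t_k)$ in $L^2$. Hence $(h_k'',w_k)$ satisfies condition (ii) of Lemma 4, and it satisfies (i) by (28) and Step 2.

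Add the conclusion of Lemma 4 to that of Step 3. Since $\|h_k'\|^2+\|h_k''\|^2=t_k^2$, the quantity (30) is at least $\beta t_k^2-o(t_k^2)$. This contradicts (28) and proves the formula.

*Step 5: the equivalences.* In view of the formula and Theorem 5, it remains to show that (c) implies $\kappa_Q>0$. Otherwise there are $h_k\in C_{\bar u}$ with $\|h_k\|=1$, $Q(h_k)\to0$ and $h_k\rightharpoonup h\in C_{\bar u}$. For $0<\beta<\kappa_W$, Lemma 2 gives $Q(h)\le\beta(\|h\|^2-1)\le0$. By (c), $h=0$, and then $0\le-\beta$, a contradiction. □

## 6 The maximum principle cannot replace the Weierstrass condition

Let $\Omega\subset\mathbb R^2$ be smooth, and choose $\bar y\in C_c^\infty(\Omega)$ with $\max|\nabla\bar y|=1$. Take $[u_a,u_b]=[\frac12,\frac32]$, $\bar u=1$, $A=u\,\mathrm{Id}$ and $f=\bar y-\Delta\bar y-y$. Impose the single constraint $\int_\Omega|\nabla y_u|^2\le\int_\Omega|\nabla\bar y|^2$, and let
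$$g_0=(4\Delta\bar y-2\bar y)y-2|\nabla\bar y|^2u+\tfrac{13}3(u-1)^2+8(u-1)^3.$$

Hypotheses (H1)–(H3) are clear. An expansion in Neumann eigenfunctions shows that the constraint has a negative derivative in the direction $h\equiv1$, so (H4) holds. The control $\bar u$ is stationary, with $\lambda_1=1$, $\bar\varphi=-2\bar y$ and $d=0$. Moreover,
$$E=R=\big(\tfrac{13}3+8h\big)h^2+|\xi|^2+2h\nabla\bar y\cdot\xi\ \ge\ \big(\tfrac{10}3+8h\big)h^2.$$
Thus $Q(h)\ge\frac{10}3\|h\|^2$ on all of $L^2(\Omega)$, and by (13) $\bar u$ is a strict local solution in $L^\infty(\Omega)$.

The solutions of $\xi\cdot S=0$ are $\xi=-\frac h{1+h}(\nabla\bar y\cdot e)e$ with $|e|=1$. For these and $|h|\le\frac12$,
$$E\ge\Big(\frac{13}3+8h-\frac{1+2h}{(1+h)^2}\Big)h^2\ge\frac{h^2}3.$$
So the maximum principle based on layers holds in a uniformly strict form.

Now take a point where $|\nabla\bar y|=1$, and let $v=-\frac121_B$ for a disc $B$. The classical solution for a circular inclusion gives $\xi_v=\frac13\nabla\bar y$ in $B$. The identity $\int\xi_v\cdot S=0$ then gives $\int|\xi_v|^2=\frac29|B|$. Therefore
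$$\int E(x,v,\xi_v)=\Big(\frac1{12}+\frac29-\frac13\Big)|B|=-\frac19\|v\|^2.$$
Hence $\kappa_W<0$, and by Theorem 6 $\bar u$ is not a local solution in $L^2(\Omega)$.

## 7 The limit of pointwise constraints

Large exponents are used as substitutes for a pointwise bound on the gradient. With control in the coefficients, no compactness argument justifies this; see [12] for an approach to pointwise bounds through homogenization. A sharper form of our truncation provides a justification. It is an analogue, within the set of states, of Müller's truncation theorem [15].

For $\rho>0$, with no other constraints, put
$$V(\rho)=\inf\{J(u):u\in U_{ad},\ |\nabla y_u|\le\rho\text{ a.e.}\},$$
$$V_p(\rho)=\inf\Big\{J(u):u\in U_{ad},\ \int_\Omega|\nabla y_u|^p\le\rho^p|\Omega|\Big\}.$$

**Theorem 8** *Assume (H1) and (H2). Let $\Gamma$ be of class $C^\infty$, $A=u\,\mathrm{Id}$ and $f=f(x,y)$. Then*
$$\lim_{\rho'\downarrow\rho}V(\rho')\le\lim_{p\to\infty}V_p(\rho)\le V(\rho).$$
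*In particular, $V_p(\rho)\to V(\rho)$ for all but countably many $\rho$.*

*Proof.* By Hölder's inequality, $V_p$ is nondecreasing in $p$ and $V_p\le V$. Suppose that $\lim_pV_p(\rho)$ is finite, and let $u_k$ be optimal for $V_k(\rho)$ up to $1/k$. Fix $\delta>0$ and write $\rho_i=\rho+i\delta$. Then
$$\|(|\nabla y_{u_k}|-\rho_1)_+\|\to0.\tag{31}$$
We construct $\tilde u_k\in U_{ad}$, with states $\tilde y_k$, such that
$$\|\tilde u_k-u_k\|+\|\tilde y_k-y_{u_k}\|_{H^1}\to0,\qquad|\nabla\tilde y_k|\le\rho_6\quad\text{for large }k.\tag{32}$$
The construction uses only (31). Since $u\mapsto y_u$ is continuous from $U_{ad}\subset L^2(\Omega)$ to $H^1(\Omega)$, we may suppose in it that $u_k$ is smooth.

Let $\omega$ be smooth and nondecreasing, with $\omega=0$ on $[0,\rho_2]$ and $\omega=1$ on $[\rho_3,\infty)$. Solve (1) with the feedback
$$\tilde u_k=u_k+(u_b-u_k)\,\omega(|\nabla\tilde y_k|).$$
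The flux is smooth, Lipschitz and strongly monotone in the gradient. Hence a solution exists, and it belongs to $C^1(\bar\Omega)$ by [11]. Monotonicity gives
$$\|\tilde y_k-y_{u_k}\|_{H^1}^2\le C\int_{\{|\nabla y_{u_k}|>\rho_2\}}|\nabla y_{u_k}|^2\to0.$$
So the measure of $\{|\nabla\tilde y_k|>\rho_2\}$ tends to zero, and the first part of (32) follows.

On the relatively open set $O=\{x\in\bar\Omega:|\nabla\tilde y_k|>\rho_3\}$, the coefficient equals $u_b$. Let $z$ solve the homogeneous Neumann problem for $-u_b\Delta$ whose right hand side is $1_Of(x,\tilde y_k)$ minus its mean. Since $|O|\to0$, the $W^{2,q}$ estimate gives $\|\nabla z\|_\infty<\delta$ for large $k$.

In $O$, the function $\tilde y_k-z$ has constant Laplacian, and its normal derivative vanishes on $\Gamma\cap O$. Thus $B=|\nabla(\tilde y_k-z)|^2$ is smooth and subharmonic in $O$. On $\Gamma\cap O$ we have $|\partial_\nu B|\le CB$, where $C$ depends on the curvature of $\Gamma$.

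For $\rho_4^2\le t\le\rho_5^2$, the function $\phi=(B-t)_+$ has compact support in $O$. Put $a(t)=|\{B>t\}|$. Integration by parts and the trace inequality in $W^{1,1}$ give
$$\|\nabla\phi\|^2\le C\int_\Gamma(\phi^2+\phi)\le C\|\phi\|_{H^1}\big(\|\phi\|+a(t)^{1/2}\big).$$
Fix $q>2$ with $H^1(\Omega)\subset L^q(\Omega)$. Since $\|\phi\|\le C|O|^{1/2-1/q}\|\phi\|_{H^1}$, we get $\|\phi\|_{H^1}\le Ca(t)^{1/2}$ for large $k$. Therefore
$$(t'-t)^qa(t')\le Ca(t)^{q/2}\qquad\text{for }t'>t.$$
As $a(\rho_4^2)\le|O|\to0$, Stampacchia's iteration lemma [16] gives $a(\rho_5^2)=0$ for large $k$. This proves (32).

For the original controls $u_k$, both $\nabla y_{u_k}$ and $\nabla\tilde y_k$ are bounded in $L^{p_0+1}$ for large $k$. By (32) and Vitali's theorem, $J(\tilde u_k)-J(u_k)\to0$. Hence $V(\rho+6\delta)\le\lim_pV_p(\rho)$, and we let $\delta\to0$. The last assertion holds because $V$ is monotone. □

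Theorem 7 does not cover discontinuous reference controls, equality constraints of superquadratic growth, or superquadratic integrands without the lower bound in (H2). Theorem 8 concerns optimal values only, and we do not obtain second order conditions for the pointwise constraint.
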